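# The cost of using only win indicators in optimal treatment rule estimation under stochastic ordering

Claude

*Autonomous unpublished manuscript*

Contrast weighted learning (CWL) can estimate a treatment rule from win indicators, which record only which of two patients had the better outcome. This gives robustness, but it has been unclear how much accuracy is lost by discarding the outcome values. We study regret in mean outcome for a balanced randomized trial of $n$ patients and a rule class of VC dimension $v$ that contains a best rule in the stochastic order. For outcomes with standard deviation $\sigma$, the minimax regret has order $\sigma(v/n)^{1/2}$, whereas the worst-case regret of CWL with the win indicator is at least of order $\sigma(v/n)^{1/8}$. We propose a tuning-free isotonic estimator that uses the same win indicators and has regret at most of order $\sigma\{(v+\log n)/n\}^{1/2}$. When $v\ge\log n$, it is minimax up to a universal constant for each outcome distribution with a finite mean, even among methods that see the outcome values and know their distribution. The order of this threshold is sharp: every method based on win indicators has worst-case regret at least of order $\sigma\{(v+\sqrt{v\log n})/n\}^{1/2}$. A second estimator attains this rate in probability when the outcome distribution is unimodal.

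**KEYWORDS**
contrast function, individualized treatment rule, isotonic regression, minimax regret, ranks, robustness

## 1 | INTRODUCTION

An optimal treatment rule uses a patient's covariates to choose the treatment with the best expected outcome. Such rules are estimated either by modeling the outcome [1] or by maximizing an estimated value function, as in outcome weighted learning [2] and its residual version [3]. Accuracy is measured by regret, the shortfall in mean outcome relative to the best rule in a given class. With bounded outcomes, $n$ patients and a class of VC dimension $v$, value maximization attains the minimax regret rate $(v/n)^{1/2}$ [4]. This rate extends to observational studies under suitable conditions [5].

These methods use the numerical outcome values, so they are sensitive to the tails of the outcome and to its scale. Guo and Ni [6] introduced contrast weighted learning (CWL), which replaces the values by contrasts between pairs of patients. Their most robust contrast, the win indicator, records only which patient did better. It produced high mean outcomes in their simulations with skewed and contaminated data. They cautioned, however, that a very robust contrast may waste information, and they left the choice of contrast to exploratory analysis or cross-validation. This raises a basic question: how accurately can the mean-optimal rule be learned from win indicators alone?

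The question needs an assumption, because a strictly increasing transformation of the outcome preserves all win indicators but can change the mean-optimal rule. The natural assumption is that one rule in the class is best on every increasing scale, that is, best in the stochastic order. It holds in the location and proportional odds models of [6] whenever the class contains the true rule. Even then, a difference that is small in rank can be large in value, and the win indicators do not reveal where this happens.

We answer the question under this assumption for balanced randomized trials. The table gives worst-case regret, in units of the outcome standard deviation and up to constants.

| Method | Outcome distribution | Worst-case regret |
|---|---|---|
| Best method using outcome values | Finite variance | $(v/n)^{1/2}$ |
| CWL with the win indicator, $n/v$ large | Finite variance, unimodal | At least $(v/n)^{1/8}$ |
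| Best method using win indicators | Finite variance, unimodal | $\{(v+\sqrt{v\log n})/n\}^{1/2}$, in probability |
| Best method using win indicators | Finite variance | Between the preceding rate and $\{(v+\log n)/n\}^{1/2}$ |

Thus the polynomial loss of CWL comes from the way it combines the win indicators. The indicators themselves cost only a constant factor if and only if $\log n=O(v)$. In that regime, one estimator is minimax up to a constant for every outcome distribution with a finite mean and on every integrable increasing scale, so no contrast has to be chosen to attain these rates.

Recent pairwise methods optimize a conditional net benefit or preference in place of the mean [7, 8]. Fang et al [9] handle many criteria through an estimate of the conditional outcome distribution, and their rates depend on the accuracy of that estimate. We keep the mean as the target and estimate no conditional distribution. The classical efficiency theorems for rank tests [10, 11] concern local alternatives in smooth location models, while our bounds hold in finite samples for arbitrary ordered effects.

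Several ingredients come from earlier work. Kimeldorf et al [12] optimized a two-sample statistic over increasing scores by isotonic regression. Selection through pairwise tests follows Le Cam and Birgé [13]. Evidence is also combined across outcome thresholds in tests of stochastic dominance [14]. The closest precedent for the term $\sqrt{\log n}$ is the squared detection radius for a monotone trend in Gaussian noise, found by Wei et al [15], and our lower bound uses a sparse mixture as in [15, 16]. To our knowledge, the regret bounds for rank-based rules and the threshold $v\asymp\log n$ are new.

Section 2 defines the estimators and Section 3 states their properties. Section 4 treats continuous and ordinal outcomes, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 | METHODOLOGY

### 2.1 | Contrast weighted learning

We observe i.i.d. records $(X_i,A_i,Y_i)$, $i=1,\dots,n$, consisting of covariates, a treatment in $\{-1,1\}$ and a real outcome, with larger outcomes preferred. We assume the following throughout.

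(i) $Y=Y(A)$, and $A$ is a fair coin independent of $X$ and of the potential outcomes $Y(1),Y(-1)$.

(ii) $\mathcal D$ is a countable class of measurable rules $d:\mathcal X\to\{-1,1\}$ with VC dimension $v$, where $1\le v\le n$ and $n\ge4$.

Countability only avoids questions of measurability. Let $F$, $q$ and $\sigma$ be the distribution function, quantile function and standard deviation of $Y$. "Increasing" means nondecreasing. The letters $c,C$ denote positive universal constants that may change between occurrences.

Write $Y(d)=Y(d(X))$. The value of $d$ on an increasing scale $u$ is
$$V_u(d)=E\,u(Y(d))=E[\{1+Ad(X)\}u(Y)].$$
We write $V$ when $u$ is the identity. If $E|Y|<\infty$, the regret is
$$R(d)=\sup_{d'\in\mathcal D}V(d')-V(d).$$
A population is *ordered* if some $d^*\in\mathcal D$ satisfies
$$\Pr\{Y(d^*)>y\}\ge\Pr\{Y(d)>y\}\qquad\text{for all }y\in\mathbb R,\ d\in\mathcal D. \tag{1}$$

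Under (i), maximizing the empirical CWL value with an antisymmetric contrast $h$ is equivalent to maximizing
$$\sum_{i=1}^nA_id(X_i)\sum_{j=1}^nh(Y_i,Y_j). \tag{2}$$
Let $\hat d_{\rm diff}$ and $\hat d_{\rm win}$ maximize (2) over $\mathcal D$ for $h(y,y')=y-y'$ and $h(y,y')=\operatorname{sgn}(y-y')$, respectively.

An estimator is *rank-based* if it is a possibly randomized function of the pairs $(X_i,A_i)$ and the win indicators $\operatorname{sgn}(Y_i-Y_j)$.

### 2.2 | Isotonic contrast weighted learning

Sort the patients by outcome, breaking ties at random, and let $(X_{(i)},A_{(i)})$ belong to the patient of rank $i$. In the absence of ties, $\hat d_{\rm win}$ gives this patient the fixed score $2i-n-1$. We instead let each competing rule choose the increasing scores most favorable to it:
$$\hat S(d)=\max_{d'\in\mathcal D}\ \max_{\substack{a_1\le\dots\le a_n\\ \sum_i a_i^2\le n}}\ \frac1n\sum_{i=1}^na_iA_{(i)}\{d'(X_{(i)})-d(X_{(i)})\},\qquad
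\hat d_{\rm iso}\in\arg\min_{d\in\mathcal D}\hat S(d). \tag{3}$$
The inner maximum is the root mean square of the isotonic regression of $A_{(i)}\{d'(X_{(i)})-d(X_{(i)})\}$ on $i$. It can be computed by pooling adjacent violators [17]. The estimator is rank-based and has no tuning parameter.

### 2.3 | Multiscale contrast weighted learning

The maximization over scores in (3) fits some noise, which matters when $v$ is smaller than $\log n$. Our second estimator uses an antisymmetric statistic in which much of this noise cancels.

Let $m=2^K$ be the largest power of two with $2m\le n$. Use patients $1,\dots,m$ as a working sample and the next $m$ as a reference sample. Let $J_i$ count the reference patients ranked below working patient $i$. For $k=0,\dots,K$, define the increasing scores
$$g_k^-(j)=-2^{-3k/2}(2^k-j)_+,\qquad g_k^+(j)=2^{-3k/2}(2^k-m+j)_+ .$$
They describe the two tails at successive depths. With $\psi(z)=z|z|$, put
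$$T(d',d)=\sum_{k=0}^K\sum_{\pm}\psi\Big(\frac12\sum_{i=1}^mA_i\{d'(X_i)-d(X_i)\}g_k^\pm(J_i)\Big),\qquad
\hat d_{\rm ms}\in\arg\min_{d\in\mathcal D}\max_{d'\in\mathcal D}T(d',d). \tag{4}$$
This estimator is also rank-based and free of tuning parameters.

## 3 | THEORETICAL PROPERTIES

### 3.1 | Fisher consistency

Define the largest standardized regret over all outcome scales by
$$S(d)=\sup\big\{V_u(d')-V_u(d):\ d'\in\mathcal D,\ u\text{ increasing},\ \operatorname{sd}\{u(Y)\}\le1\big\}.$$
This quantity is defined without any moment condition on $Y$.

To connect it with (3), let $U=(1-\zeta)F(Y-)+\zeta F(Y)$, where $\zeta$ is an independent uniform variable that breaks ties. Then $U$ is uniform on $(0,1)$ and $Y=q(U)$ almost surely. Put
$$f_d(s)=E\{Ad(X)\mid U=s\},\qquad \hat f_d(s)=A_{(\lceil ns\rceil)}d(X_{(\lceil ns\rceil)}).$$
Let $\Pi$ be the projection in $L^2(0,1)$ onto the increasing functions. We use $\|\cdot\|$ for both the $L^2$ norm and the Euclidean norm. In this notation, $\hat S(d)=\max_{d'}\|\Pi(\hat f_{d'}-\hat f_d)\|$.

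**Proposition 1** (Fisher consistency). *For every population and $d\in\mathcal D$,*
$$S(d)=\sup_{d'\in\mathcal D}\|\Pi(f_{d'}-f_d)\|.$$
*In an ordered population, the minimum of $S$ is zero, and its minimizers are exactly the rules $d^*$ satisfying (1).*

The proof is in Appendix A.

### 3.2 | Convergence rate

We first compare the two usual contrasts. Part (a) below is a standard bound, included as a benchmark.

**Proposition 2** (Fixed contrasts).

*(a) If $\sigma<\infty$, then $E R(\hat d_{\rm diff})\le C\sigma(v/n)^{1/2}$.*

*(b) If $n/v$ exceeds a universal constant, there is an ordered population with continuous unimodal $F$ and $0<\sigma<\infty$ for which $E R(\hat d_{\rm win})\ge c\sigma(v/n)^{1/8}$.*

Here *unimodal* means that $F$ is convex to the left of some point and concave to its right.

For an outcome distribution with a finite mean, define
$$w_F(r)=\sup\Big\{\int_0^1fq:\ f\text{ increasing},\ |f|\le1,\ \int_0^1f=0,\ \|f\|\le r\Big\}.$$
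This function is increasing and concave, with $w_F(0)=0$. By Hölder's inequality,
$$w_F(r)\le(E|Y-EY|^p)^{1/p}\,r^{2-2/p}\qquad(1<p\le2). \tag{5}$$
In particular, $w_F(r)\le\sigma r$.

**Theorem 1** (One rule for all scales). *Suppose that at most $\eta n$ records, $0\le\eta\le1/2$, are replaced arbitrarily before $\hat d_{\rm iso}$ is computed. Put $r_n=\{(v+\log n)/n+\eta\}^{1/2}$. For every population,*
$$E\,S(\hat d_{\rm iso})\le\inf_{d\in\mathcal D}S(d)+Cr_n. \tag{6}$$
*If the population is ordered and $E|Y|<\infty$, then*
$$E\,R(\hat d_{\rm iso})\le C\,w_F(r_n). \tag{7}$$

The supremum over scales in (6) is inside the expectation, and the estimator does not use $\eta$. If (1) fails, (6) shows that the estimator approaches the best compromise among scales available in $\mathcal D$. All other theorems concern uncorrupted data.

**Theorem 2** (Lower bound for each outcome distribution). *Fix any $F$ with a finite mean. For every estimator $\hat d$, which may know $F$ and use the outcome values,*
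$$\sup E\,R(\hat d)\ge\tfrac18\,w_F\big(\sqrt{v/n}\big),$$
*where the supremum is over ordered populations with outcome distribution $F$.*

By concavity of $w_F$, the two theorems match up to a universal constant when $v\ge\log n$ and $\eta=0$. The same rank-based rule is then minimax up to that constant for each $F$ separately. Theorem 1 is proved in Appendix B, and Proposition 2 and Theorem 2 in Appendix C.

### 3.3 | The cost of win indicators

For smaller classes, discarding the outcome values has an unavoidable cost.

**Theorem 3** (Lower bound for rank-based estimators). *For every rank-based estimator $\hat d$, there is an ordered population with continuous unimodal $F$ and $0<\sigma<\infty$ such that*
$$\Pr\Big\{R(\hat d)\ge c\sigma\Big(\frac{v+\sqrt{v\log n}}n\Big)^{1/2}\Big\}\ge\frac1{50}.$$

**Theorem 4** (Matching rate for unimodal outcomes). *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, such that every ordered population with unimodal $F$ and $\sigma<\infty$ satisfies*
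$$\Pr\Big\{R(\hat d_{\rm ms})\le C_\alpha\sigma\Big(\frac{v+\sqrt{v\log n}}n\Big)^{1/2}\Big\}\ge1-\alpha.$$

The proofs are in Appendices C and D. The extra term has a simple source. A tail contains about $\log n$ dyadic ranges of ranks. The treatment effect and the outcome variance can both be concentrated on about $\sqrt{v\log n}$ of these ranges. Outcome values show which ranges matter, but win indicators do not.

Let $\rho_{\rm all}$ be the minimax value of $E R(\hat d)/\sigma$ over ordered populations with $0<\sigma<\infty$. Let $\rho_{\rm rank}$ be the same quantity for rank-based estimators.

**Corollary 1.** *We have $\rho_{\rm all}\asymp(v/n)^{1/2}$ and*
$$c\Big(1+\frac{\log n}v\Big)^{1/4}\le\frac{\rho_{\rm rank}}{\rho_{\rm all}}\le C\Big(1+\frac{\log n}v\Big)^{1/2}.$$
*Along any sequence of sample sizes and rule classes satisfying (ii), the ratio is bounded if and only if $\log n=O(v)$.*

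The first statement follows from Proposition 2(a) and Theorem 2 with $F$ uniform. The two inequalities then follow from Theorems 3 and 1.

## 4 | EXAMPLES

### 4.1 | Continuous outcome

Suppose $Y(a)=\mu(X)+a\tau(X)+e$ and $\operatorname{sgn}\tau\in\mathcal D$, with $\operatorname{sgn}0=1$. The population is ordered for every main effect $\mu$ and every error distribution, including the outlier mixtures and log-normal errors of [6]. If $Y$ has a finite $p$th moment for some $1<p\le2$, then (5) and (7) give
$$E R(\hat d_{\rm iso})\le C(E|Y-EY|^p)^{1/p}\Big(\frac{v+\log n}n+\eta\Big)^{1-1/p}.$$
The estimator needs no knowledge of $p$ and no truncation level. Even if no moment exists, applying (6) to indicator scales gives
$$E\sup_{y:\,0<F(y)<1}\frac{\Pr\{Y(d^*)>y\}-\Pr\{Y(\hat d_{\rm iso})>y\}}{\sqrt{F(y)\{1-F(y)\}}}\le Cr_n,$$
where the inner probabilities refer to a new patient.

### 4.2 | Ordinal outcome

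Suppose $\operatorname{logit}\Pr\{Y(a)\le j\mid X\}=\beta_j-\mu(X)-a\tau(X)$ and $\operatorname{sgn}\tau\in\mathcal D$. This population is ordered, as it would be under any other increasing link. By (6), one fitted rule has expected standardized regret at most $Cr_n$ simultaneously for all increasing numerical codings of the categories. The coding may even be chosen after the data are seen.

## 5 | DISCUSSION

In ordered populations with $v\ge\log n$, win indicators support the same minimax regret as the outcome values, up to a constant. The loss that concerned Guo and Ni is real for the fixed win contrast, but it can be removed by choosing the rank scores separately for each comparison of two rules.

Balanced assignment is not essential. Suppose treatment is unconfounded, with known propensity $\pi(a,x)\ge\kappa>0$. Retaining each patient with probability $\kappa/\pi(A_i,X_i)$ produces a balanced trial from the same population, of expected size $2\kappa n$. The upper bounds apply to that trial, with $F$ the equal mixture of the two potential outcome distributions. Estimated propensities are not covered.

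Several questions remain. When $v=o(\log n)$ and $F$ is not unimodal, Corollary 1 leaves a gap of order $(\log n/v)^{1/4}$. We have not studied faster rates under margin conditions or optimized the constants. Finally, the results concern exact optimization over $\mathcal D$, which can be computationally hard. Convex relaxations of (3) and (4), and their performance at clinical sample sizes, need separate study.

## REFERENCES

1. Qian M, Murphy SA. Performance guarantees for individualized treatment rules. *Ann Stat.* 2011;39:1180-1210.
2. Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. *J Am Stat Assoc.* 2012;107:1106-1118.
3. Zhou X, Mayer-Hamblett N, Khan U, Kosorok MR. Residual weighted learning for estimating individualized treatment rules. *J Am Stat Assoc.* 2017;112:169-187.
4. Kitagawa T, Tetenov A. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica.* 2018;86:591-616.
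5. Athey S, Wager S. Policy learning with observational data. *Econometrica.* 2021;89:133-161.
6. Guo X, Ni A. Contrast weighted learning for robust optimal treatment rule estimation. *Stat Med.* 2022.
7. Petit F, Biau G, Porcher R. Optimal treatment regimes for the net benefit of a treatment. arXiv:2503.22580, 2025.
8. Parnas D, Even M, Josse J, Shalit U. Preference-based conditional treatment effects and policy learning. arXiv:2602.03823, 2026.
9. Fang Z, Chen G, Liu Y. Distribution-first framework for learning risk-sensitive individualized treatment rules. arXiv:2611.16274, 2026.
10. Chernoff H, Savage IR. Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann Math Stat.* 1958;29:972-994.
11. Hájek J. Asymptotically most powerful rank-order tests. *Ann Math Stat.* 1962;33:1124-1147.
12. Kimeldorf G, Sampson AR, Whitaker LR. Min and max scorings for two-sample ordinal data. *J Am Stat Assoc.* 1992;87:241-247.
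13. Birgé L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann Inst H Poincaré Probab Stat.* 2006;42:273-325.
14. Arnold S, Choe YJ, Scarsini M, Tsetlin I. Betting on bets: anytime-valid tests for stochastic dominance. arXiv:2604.21851, 2026.
15. Wei Y, Wainwright MJ, Guntuboyina A. The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann Stat.* 2019;47:994-1024.
16. Baraud Y. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli.* 2002;8:577-606.
17. Robertson T, Wright FT, Dykstra RL. *Order Restricted Statistical Inference.* Wiley; 1988.
18. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes.* Springer; 1996.
19. Talagrand M. *Upper and Lower Bounds for Stochastic Processes.* Springer; 2014.
20. Amelunxen D, Lotz M, McCoy MB, Tropp JA. Living on the edge: phase transitions in convex programs with random data. *Inf Inference.* 2014;3:224-294.
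21. Shorack GR, Wellner JA. *Empirical Processes with Applications to Statistics.* Wiley; 1986.
22. Tsybakov AB. *Introduction to Nonparametric Estimation.* Springer; 2009.
23. Ivanisvili P, van Handel R, Volberg A. Rademacher type and Enflo type coincide. *Ann Math.* 2020;192:665-678.

## APPENDIX A. PRELIMINARIES

Let $\varepsilon_i$ denote independent fair signs and $\gamma$ a standard Gaussian vector. For a bounded set $W$ in Euclidean space, put
$$\operatorname{rad}(W)=\sup_{w\in W}\|w\|,\qquad\operatorname{wid}(W)=E\sup_{w\in W}\langle\gamma,w\rangle .$$
We use symmetrization and the following known facts.

- **(F1)** The projection $\Pi$ preserves integrals and constant upper and lower bounds. It satisfies $\int fg\le\int(\Pi f)g$ for increasing $g\in L^2$, and $\|\Pi f\|=\sup\{\int fg: g\text{ increasing},\ \|g\|\le1\}$ [17].
- **(F2)** The class $\mathcal D$ has at most $(n+1)^v$ patterns on $n$ points. Under any probability measure, it is covered by $(C/\epsilon)^{Cv}$ balls of radius $\epsilon<1$ in the distance $\Pr(d\ne d')$. Dudley's bound then gives $E\sup_d|\sum_i\varepsilon_id(x_i)z_i|\le C\sqrt v\|z\|$ for fixed $x_i$ and $z$ [18].
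- **(F3)** By the majorizing measure theorem, a finite set $W$ has subsets $W_j$ with $|W_j|\le2^{2^j}$ and $\sup_{w\in W}\sum_{j\ge0}2^{j/2}\operatorname{dist}(w,W_j)\le C\operatorname{wid}(W)$ [19]. By the Sudakov–Fernique inequality, a $\lambda$-Lipschitz map increases width by a factor of at most $\lambda$.
- **(F4)** The increasing vectors in the unit ball of $\mathbb R^n$ form a set of width at most $(1+\log n)^{1/2}$ [20].
- **(F5)** The empirical distribution function $H_n$ of a uniform sample satisfies $\Pr\{\sup_sH_n(s)/s>x\}\le1/x$ for $x\ge1$ [21].

**Proof of Proposition 1.** We have
$$V_u(d')-V_u(d)=\int_0^1(f_{d'}-f_d)\,(u\circ q).$$
Since $\int f_d=0$, we may center $u\circ q$. Then (F1) gives $S(d)\le\sup_{d'}\|\Pi(f_{d'}-f_d)\|$.

Conversely, let $g$ be bounded and increasing, and put $u(y)=E\,g\{(1-\zeta)F(y-)+\zeta F(y)\}$. Then $u$ is increasing, $\operatorname{sd}\{u(Y)\}\le\|g\|$, and $E\{Ad(X)u(Y)\}=\int f_dg$ for every $d$. Taking $g=\Pi(f_{d'}-f_d)$ gives the reverse inequality. Finally, $S(d^*)=0$ says that $d^*$ is best on every square-integrable increasing scale, which is equivalent to (1). ∎

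The next lemma shows that the complexities of the rules and of the scores add.

**Lemma 1.** *For fixed $x_1,\dots,x_n$ and a nonempty bounded $W\subset\mathbb R^n$,*
$$\Big[E\sup_{d\in\mathcal D,\,w\in W}\Big|\sum_i\varepsilon_id(x_i)w_i\Big|^2\Big]^{1/2}\le C\{\sqrt v\operatorname{rad}(W)+\operatorname{wid}(W)\}.$$

*Proof.* By approximation, assume $W$ is finite. The map $Z(z)=\sup_d|\sum_i\varepsilon_id(x_i)z_i|$ is a seminorm. By (F2) and the bounded differences inequality,
$$\Pr\{Z(z)>(C\sqrt v+x)\|z\|\}\le e^{-x^2/2}.$$
Take the sets in (F3) and put $j_0=\lceil\log_2v\rceil$. At level $j_0$ consider the vectors in $W_{j_0}$, and at each level $j>j_0$ those in $W_j-W_{j-1}$. Level $j$ has at most $2^{2^{j+1}}$ vectors. For $x\ge3$, a union bound shows that, with probability at least $1-2e^{-x^2/4}$, every vector $z$ at every level $j$ satisfies $Z(z)\le(C+x)2^{j/2}\|z\|$.

Write $w=w_{j_0}+\sum_{j>j_0}(w_j-w_{j-1})$, where $w_j$ is a nearest point to $w$ in $W_j$. On the above event, (F3) gives
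$$\sup_{w\in W}Z(w)\le Cx\{\sqrt v\operatorname{rad}(W)+\operatorname{wid}(W)\}.$$
Integrating the tail bound completes the proof. ∎

## APPENDIX B. PROOF OF THEOREM 1

Define $\|f\|_*=\sup\{|\int fg|:g\text{ increasing},\ \|g\|\le1\}$. By (F1) and Proposition 1, $|\hat S-S|\le2\sup_d\|\hat f_d-f_d\|_*$ on $\mathcal D$. Thus (6) follows from
$$E\sup_d\|\hat f_d-f_d\|_*\le Cr_n. \tag{B1}$$
Steps 1 to 3 treat uncorrupted data. Let $P_n$ denote the empirical measure and $H_n$ the empirical distribution function of the $U_i$.

**Step 1: truncation.** An increasing $g$ with $\|g\|\le1$ satisfies $|g(s)|\le\min(s,1-s)^{-1/2}$. Take $g$ right-continuous and replace its argument by the nearest point of $[1/n,1-1/n]$. This changes $g$ by at most $4/\sqrt n$ in $L^1$, and the new function has $\|g\|^2\le3$. Since $|\hat f_d-f_d|\le2$, it suffices to consider these truncated functions. For them,
$$\int(\hat f_d-f_d)g=(P_n-P)\{Ad(X)g(U)\}+\int\hat f_d(s)\{g(s)-g(U_{(\lceil ns\rceil)})\}\,ds. \tag{B2}$$

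**Step 2: sampling error.** Put
$$\Lambda=\sup_{0<s<1}\max\Big\{\frac{H_n(s)}s,\frac{1-H_n(s-)}{1-s}\Big\}.$$
By (F5), $E\sqrt\Lambda\le C$. Each set $\{g^2>x\}$ is a union of an initial and a final interval, so $\sum_ig(U_i)^2\le3n\Lambda$. After sorting, $(g(U_i))_i$ is an increasing vector.

Symmetrize, and apply Lemma 1 and (F4) conditionally on the data. The expected supremum over $d,g$ of the absolute first term in (B2) is at most
$$\frac Cn\,E\sqrt{n\Lambda}\,\big(\sqrt v+\sqrt{1+\log n}\big)\le C\Big(\frac{v+\log n}n\Big)^{1/2}.$$

**Step 3: error from ranks.** By $|\hat f_d|=1$ and Fubini's theorem, the absolute second term in (B2) is at most $\int|H_n(t-)-t|\,dg(t)$, for every $d$.

Cover $(1/n,1/2]$ by the intervals $(2^{-k-1},2^{-k}]$, $1\le k\le\log_2n$. The $k$th has $dg$-mass at most $a_k=g(1/2)-g(2^{-k-1})$. Monotonicity gives
$$\sum_k2^{-k-2}a_k^2\le\|g-g(1/2)\|^2\le C.$$
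Let $b_k=\sup_{t\le2^{-k}}|H_n(t)-t|$. Doob's inequality for the martingale $\{H_n(t)-t\}/(1-t)$ gives $Eb_k^2\le8\cdot2^{-k}/n$. Therefore
$$E\sup_g\sum_ka_kb_k\le C\Big(\sum_k2^kEb_k^2\Big)^{1/2}\le C\Big(\frac{\log n}n\Big)^{1/2}.$$
The upper half of the unit interval is handled in the same way.

**Step 4: corrupted records.** For each $j$, the $j$ lowest records before and after corruption share at least $j-\eta n$ members. Indeed, both lists contain an initial segment of the unaltered records of at least that length. The same holds for the $j$ highest records. Hence the change $e_d$ in $\hat f_d$ satisfies
$$\Big|\int_0^se_d\Big|\le2\min(s,\eta),\qquad\Big|\int_{1-s}^1e_d\Big|\le2\min(s,\eta).$$
Put $g_0=g-g(1/2)$. Integrating over the level sets of $g_0$ gives
$$\Big|\int e_dg\Big|\le2\eta|g(1/2)|+2\int_{(0,\eta)\cup(1-\eta,1)}|g_0|\le C\sqrt\eta .$$
This proves (B1) and (6).

**Step 5: mean regret.** For $d,d'\in\mathcal D$, let $f=(f_{d'}-f_d)/2$. By (F1), $\Pi f$ is admissible in the definition of $w_F(S(d)/2)$. Also $\int fq\le\int(\Pi f)q$, first for truncations of $q$ and then by dominated convergence. Thus $R(d)\le2w_F(S(d)/2)$. In an ordered population $\inf S=0$, so (7) follows from (6), Jensen's inequality and the concavity of $w_F$. ∎

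## APPENDIX C. PROOFS OF THEOREMS 2 AND 3 AND PROPOSITION 2

All the lower bounds use one construction. Let $X$ be uniform on points $x_1,\dots,x_v$ shattered by $\mathcal D$. Take a function $f$ with
$$|f|\le1,\qquad\int_0^1f=0,\qquad\int_s^1f\ge0\ \text{ for all }s.$$
The last condition follows from the second when $f$ is increasing.

For $\theta\in\{-1,1\}^v$, let $U$ have density $1+a\theta_jf$ given $X=x_j$ and treatment $a$. Put $Y=q(U)$ for a chosen quantile function $q$. Marginally, $U$ is uniform and independent of $X$. The population is ordered with $d^*(x_j)=\theta_j$, and
$$R(d)=2\operatorname{err}(d)\int fq,\qquad\operatorname{err}(d)=\frac1v\#\{j:d(x_j)\ne\theta_j\}. \tag{C1}$$

### C.1 | Proof of Theorem 2

Let $q$ be the quantile function of $F$, and take an increasing $f$ as above with $\|f\|^2\le v/(4n)$. We may reveal the $U_i$ to the estimator. If $\theta,\theta'$ differ in one coordinate, the Hellinger affinity between the laws of one record is
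$$1-\frac1v\Big(1-\int\sqrt{1-f^2}\Big)\ge1-\frac1{4n}.$$
By Le Cam's inequality [22], the two error probabilities of any test between them sum to at least $\frac12(1-1/(4n))^{2n}\ge1/4$. Averaging over uniform $\theta$, as in Assouad's lemma, gives
$$E\operatorname{err}(\hat d)\ge1/8. \tag{C2}$$
By (C1) and optimization over $f$, the worst expected regret is at least
$$\tfrac14w_F\big(\tfrac12\sqrt{v/n}\big)\ge\tfrac18w_F\big(\sqrt{v/n}\big).\qquad∎$$

### C.2 | Proof of Theorem 3

Put $M=\lfloor\log_2(n/4)\rfloor$ and fix a sufficiently large universal constant $C_0$.

Suppose first that $M<C_0v$, so that $\log n\le Cv$. Take $q(s)=s$ and $f(s)=\frac12\sqrt{3v/n}\,(2s-1)$. By (C2), $\operatorname{err}(\hat d)\ge1/16$ with probability at least $1/16$. Since $\int fq=\frac12\sigma\sqrt{v/n}$, the result follows from (C1).

Now suppose $M\ge C_0v$. For $1\le k\le M$, define
$$\phi_k(s)=2^{k/2}\{2^{-k-1}-(1-2^ks)_+\}.$$
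These functions are increasing and concave, with integral zero. Direct integration, together with the nonnegative covariance of increasing functions, gives
$$|\phi_k|\le2^{k/2},\qquad\|\phi_k\|^2\ge\tfrac15,\qquad0\le\int\phi_k\phi_l\le\tfrac12\,2^{-|k-l|/2}. \tag{C3}$$
Let $B_1,\dots,B_M$ be independent Bernoulli variables with mean $p=\frac18\sqrt{v/M}$, and let $|B|$ be their sum. Independently draw $\theta$ uniformly. Use
$$f_B=(3n)^{-1/2}\sum_kB_k\phi_k,\qquad q_B(s)=f_B(s)+(3n)^{-1/2}s.$$
The choice of $M$ ensures $|f_B|\le1$. The function $q_B$ is strictly increasing and concave, so $F$ is continuous and unimodal. Moreover, $\operatorname{sgn}(Y_i-Y_j)=\operatorname{sgn}(U_i-U_j)$. A rank-based estimator is therefore a possibly randomized function of the $(X_i,A_i,U_i)$ that does not depend on $B$.

Let $P_0$ be the law under which $f=0$, so that $\theta$ is independent of the data. After averaging over $B$, the joint law of $\theta$ and the data has density
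$$\mathcal L=E_B\prod_{i=1}^n\{1+A_i\theta(X_i)f_B(U_i)\}$$
relative to $P_0$, where $\theta(x_j)=\theta_j$. For an independent copy $B'$, (C3) gives
$$E_0\mathcal L^2=E\Big(1+\int f_Bf_{B'}\Big)^n\le E\exp\Big(\sum_kB_k\lambda_k\Big),\qquad\lambda_k=\frac16\sum_lB'_l\,2^{-|k-l|/2}.$$
Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, we have $\lambda_k\le1$ and $\sum_k\lambda_k\le|B'|$. Use $e^x-1\le2x$ on $[0,1]$ and integrate first over $B$, then over $B'$. This gives
$$E_0\mathcal L^2\le Ee^{2p|B'|}\le e^{4Mp^2}=e^{v/16}.$$

Under $P_0$, Hoeffding's inequality gives $P_0\{\operatorname{err}(\hat d)\le1/4\}\le e^{-v/8}$. By the Cauchy–Schwarz inequality, this event has probability at most $e^{-v/32}<0.97$ under the mixture. Chebyshev's inequality gives $\Pr(|B|<Mp/2)\le32/\sqrt{vM}\le0.01$ when $C_0$ is large.

With probability at least $1/50$, therefore, $\operatorname{err}(\hat d)>1/4$ and
$$\|f_B\|^2\ge\frac{|B|}{15n}\ge\frac{\sqrt{vM}}{240n}.$$
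On this event $|B|\ge1$, so $\sigma\le2\|f_B\|$. Also $\int f_Bq_B\ge\|f_B\|^2$. Hence (C1) gives $R(\hat d)\ge\sigma\|f_B\|/4$. Since $v\le M$ and $M\asymp\log n$, this is the required bound. It holds with probability at least $1/50$ for some fixed $(B,\theta)$. ∎

### C.3 | Proof of Proposition 2

(a) The estimator maximizes $P_n\{Ad(X)(Y-\bar Y)\}$. Hence
$$R(\hat d_{\rm diff})\le2\sup_d\big|(P_n-P)\{Ad(X)(Y-EY)\}\big|+2|\bar Y-EY|.$$
Symmetrization and (F2) give the result.

(b) Put $b=(v/n)^{1/4}/64$ and $\theta_j=1$ for all $j$. Take
$$f=I_{(b,2b)}-I_{(0,b)},\qquad q(s)=-\{1-s/(2b)\}_++\sqrt b\,s.$$
Then $q$ is strictly increasing and concave, $\int fq\ge b/2$, and $\sigma\le2\sqrt b$.

Let $a_i=\{2\operatorname{rank}(U_i)-n-1\}/n$. The rule $\hat d_{\rm win}$ errs at $x_j$ whenever $T_j=\sum_iI(X_i=x_j)A_ia_i$ is negative. Let $N=\#\{i:U_i<2b\}$. By the Markov and Chebyshev inequalities, with probability at least $1/2$ we have $N\le8bn$ and $|\sum_if(U_i)|\le3\sqrt{bn}$.

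Condition on such values of the $U_i$. The summands of $T_j$ are independent and bounded by one. Since $|a_i+1|\le2N/n$ whenever $f(U_i)\ne0$,
$$|ET_j|=\frac1v\Big|\sum_if(U_i)a_i\Big|\le\frac{3\sqrt{bn}+128b^2n}v,\qquad
\operatorname{var}T_j\ge\frac{\sum_ia_i^2-N}v\ge\frac n{8v}.$$
The mean is thus at most two standard deviations from zero. For large $n/v$, the Berry–Esseen theorem gives $\Pr(T_j<0)\ge c$. By (C1),
$$ER(\hat d_{\rm win})\ge cb\ge c\sigma(v/n)^{1/8}.\qquad∎$$

## APPENDIX D. PROOF OF THEOREM 4

In this appendix, constants may depend on $\alpha$. Put
$$\xi_d=\tfrac12A\{d^*(X)-d(X)\},\qquad\Delta_d(s)=E\{\xi_dI(U>s)\},\qquad s_k=2^k/m.$$
We have $E\xi_d=0$ and $|\xi_d|\le1$. Since $\Pr(U>s\mid Y=y)$ is increasing in $y$, (1) implies $\Delta_d\ge0$. The function $\Delta_d$ is 1-Lipschitz and is at most $\min(s,1-s)$.

Unimodality implies that $q$ is locally absolutely continuous, and that $q'$ first decreases and then increases. In particular,
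$$R(d)=2\int_0^1\Delta_dq'.$$
We treat the scores $g_k^-$ and the integral over $(0,1/2]$. The other half follows by replacing $(Y,U,\xi_d)$ with $(-Y,1-U,-\xi_d)$.

**Step 1: the reference sample.** Let $t_1<\dots<t_m$ be its values of $U$, with empirical distribution function $G$. Put
$$H(s)=s-2G(s),\qquad Q(s)=H(s)-\inf_{r\le s}H(r),\qquad e_k=s_kQ(s_k)+\int_0^{s_k}Q.$$
If $Q(s)>x$, then $G(s)-G(s-h)<h/2$ for some $h\in(x,s]$. It follows that $G(s)-G(s-h_j)<3h_j/4$ for some $h_j=(3/2)^jx\le s$, $j\ge0$. The binomial Chernoff bound gives $\Pr\{Q(s)>x\}\le\sum_je^{-mh_j/32}$. Hence $EQ(s)\le C/m$ and $Ee_k\le C2^k/m^2$.

By (F5), the Chernoff bound and Markov's inequality, there is $L=2^\ell$, with $\ell$ an integer depending only on $\alpha$, such that with probability at least $1-\alpha/4$,
$$G(s_k)\le Ls_k\ \text{ and }\ t_{2^k}\le Ls_k\ \text{ for all }k,\qquad\sum_km^22^{-3k/2}e_k\le L. \tag{D1}$$
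Condition on a reference sample satisfying (D1).

Write $\mathbf g(U_i)=(g_k^-(J_i))_{k=0}^K$ and $\delta(d)=mE\{\xi_d\mathbf g(U)\}$. Then
$$|\mathbf g_k(s)|\le2^{-k/2}I(s\le Ls_k),\qquad\delta_k(d)=m2^{-3k/2}\sum_{j\le2^k}\Delta_d(t_j)\ge0. \tag{D2}$$

**Step 2: the vector $\delta(d)$ controls regret.** We have $dH\le dQ$ as measures. Since $\Delta_d\ge0$, integration by parts gives
$$\int_0^{s_k}\Delta_d\,ds-2\int_{(0,s_k]}\Delta_d\,dG\le\int_{(0,s_k]}\Delta_d\,dQ\le e_k.$$
Let $\delta_k^\circ=\sqrt m\,s_k^{-3/2}\int_0^{s_k}\Delta_d\,ds$. By (D1) and (D2),
$$\delta_k^\circ\le2L^{3/2}\delta_{\min(k+\ell,K)}(d)+m^22^{-3k/2}e_k.$$
Thus $\|\delta^\circ\|\le C\{1+\|\delta(d)\|\}$.

Translate the outcome so that $q(1/2)=0$, which gives $\|q\|\le\sqrt2\sigma$. For $s\le1/2$, the shape of $q'$ implies that $q'(s)$ is at most its average over $(s/2,s)$ or its average over $(1/2,3/4)$. On $(s_{k-1},s_k]$, $1\le k<K$, we therefore have
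$$q'\le b_k:=4|q(s_k/4)|/s_k+8\|q\|.$$
Monotonicity of $q$ gives $\sum_ks_k^3b_k^2\le C\sigma^2$. Also $\int_0^{1/m}\Delta_dq'\le\int_0^{1/m}|q|\le\|q\|/\sqrt m$. The Cauchy–Schwarz inequality now yields, for all $d$,
$$\int_0^{1/2}\Delta_dq'\le\frac{\|q\|+\sum_kb_ks_k^{3/2}\delta_k^\circ}{\sqrt m}\le\frac{C\sigma}{\sqrt m}\{1+\|\delta(d)\|\}. \tag{D3}$$

**Step 3: size of the noise.** For the working sample, let
$$N(d)=\sum_{i=1}^m\xi_{d,i}\,\mathbf g(U_i)-\delta(d),\qquad\mathcal N=\{N(d):d\in\mathcal D\}.$$
Let $\beta_i$ be i.i.d. weights, independent of the data, with $E\beta_1^2=1$. Define
$$\Lambda_\beta=\max_k2^{-k}\sum_i\beta_i^2I(U_i\le Ls_k).$$
Each term in the maximum has mean at most $L$ and variance at most $L2^{-k}E\beta_1^4$. Consequently,
$$E\Lambda_\beta\le L+\sum_k\min\{2L,(L2^{-k}E\beta_1^4)^{1/2}\}\le C\log(eE\beta_1^4). \tag{D4}$$
By (D2), every $a\in\mathbb R^{K+1}$ satisfies
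$$\sum_i\beta_i^2\langle a,\mathbf g(U_i)\rangle^2\le\Lambda_\beta\sum_{k,l}|a_ka_l|2^{-|k-l|/2}\le6\Lambda_\beta\|a\|^2. \tag{D5}$$

Take $\beta_i=1$, symmetrize, and apply Lemma 1 to the vectors $(\langle a,\mathbf g(U_i)\rangle)_i$. Letting $a$ range over the unit ball gives the first bound below. Taking the single vector $a=\gamma$ and averaging over $\gamma$ gives the second:
$$E\operatorname{rad}(\mathcal N)^2\le C(v+K),\qquad E\operatorname{wid}(\mathcal N)^2\le CvK. \tag{D6}$$

**Step 4: cancellation of the noise.** Put $\Psi(z)=\sum_k\psi(z_k)$ and $\Phi_d=\Psi(N(d))$. We prove that
$$E\sup_d|\Phi_d|\le C(v+\sqrt{vK}). \tag{D7}$$

*The mean.* Let $\psi_h$ be the convolution of $\psi$ with the $N(0,h^2)$ density. It is odd, $|\psi_h-\psi|\le h^2$, and $|\psi_h'''|\le2/h$. The variable $N_k(d)$ is a sum of independent centered terms bounded by $2\cdot2^{-k/2}$, with total variance at most $L$. Replace these terms one at a time by centered Gaussians of the same variance. A third-order Taylor expansion gives
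$$|E\psi(N_k(d))|\le h^2+C2^{-k/2}/h.$$
Choosing $h=2^{-k/6}$ and summing over $k$ yields $\sup_d|E\Phi_d|\le C$.

*Decoupling.* We use the biased resampling idea of Ivanisvili et al [23]. Let $O$ be the working sample and $O'$ an independent copy. For independent Bernoulli$(t)$ variables $B_i$, put $(\tilde O_i,\tilde O_i')=(O_i,O_i')$ if $B_i=1$, and interchange the pair otherwise. A superscript $(i)$ will mean that record $i$ is replaced by its primed partner. Set $\beta_i=(B_i-t)/\sqrt{t(1-t)}$.

The difference $\Phi_d(\tilde O)-\Phi_d(\tilde O^{(i)})$ equals $(2B_i-1)D_i$, where $D_i$ does not depend on $B_i$. Moreover,
$$\frac d{dt}E_B\Phi_d(\tilde O)=\sum_iE_BD_i,\qquad E\{\beta_i(2B_i-1)\}=2\sqrt{t(1-t)}.$$
It follows that
$$\Phi_d(O)-\Phi_d(O')=\int_0^1E_B\sum_i\beta_i\{\Phi_d(\tilde O)-\Phi_d(\tilde O^{(i)})\}\frac{dt}{2\sqrt{t(1-t)}}.$$
The pair $(\tilde O,\tilde O')$ has the law of $(O,O')$ and is independent of $B$. By Jensen's inequality,
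$$E\sup_d|\Phi_d-E\Phi_d|\le\int_0^1E\sup_d\Big|\sum_i\beta_i\{\Phi_d(O)-\Phi_d(O^{(i)})\}\Big|\frac{dt}{2\sqrt{t(1-t)}}. \tag{D8}$$
Here the $\beta_i$ are centered and independent of both samples, and $E\beta_1^4\le1/\{t(1-t)\}$.

Let $z_i(d)=\xi_{d,i}\mathbf g(U_i)-\xi_{d,i}'\mathbf g(U_i')$. Since $\nabla\Psi$ is 2-Lipschitz,
$$\Phi_d(O)-\Phi_d(O^{(i)})=\langle\nabla\Psi(N(d)),z_i(d)\rangle+r_i(d),\qquad|r_i(d)|\le\|z_i(d)\|^2.$$
For fixed $z_i$, the remainder is a $4\|z_i\|$-Lipschitz function of $N(d)$.

*The linear term.* Consider the unprimed part of $z_i$; the primed part is treated identically. By (D5), the map
$$z\mapsto\big(\beta_i\langle\nabla\Psi(z),\mathbf g(U_i)\rangle\big)_{i\le m}$$
is $2\sqrt{6\Lambda_\beta}$-Lipschitz and sends zero to zero. Symmetrize the $\beta_i$ and apply Lemma 1 to the image of $\mathcal N$ under this map. By (F3), (D4), (D6) and the Cauchy–Schwarz inequality, the expected supremum is at most
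$$CE\big[\sqrt{\Lambda_\beta}\,\{\sqrt v\operatorname{rad}(\mathcal N)+\operatorname{wid}(\mathcal N)\}\big]
\le C(v+\sqrt{vK})\Big(\log\frac e{t(1-t)}\Big)^{1/2}.$$
This bound is integrable against the weight in (D8).

*The remainder.* Given both samples, use (F2) to partition $\mathcal D$ into at most $(Cm)^{Cv}$ groups. Within a group, the rules agree at all $2m$ sampled covariate values and differ with population probability at most $m^{-2}$. Since $\|\mathbf g\|^2\le2$ pointwise, $N(d)$ and hence each $r_i(d)$ vary by at most $C/m$ within a group.

By (D2), $\|\mathbf g(s)\|^4\le4\sum_k4^{-k}I(s\le Ls_k)$, so $mE\|\mathbf g(U)\|^4\le C$. Symmetrization and the maximal inequality for finitely many Rademacher sums, applied to one representative of each group, give
$$E\sup_d\Big|\sum_i\beta_ir_i(d)\Big|\le C+C\{v\log(Cm)\cdot mE\|\mathbf g(U)\|^4\}^{1/2}\le C\sqrt{vK}.$$
Substitution in (D8), together with the bound on the mean, proves (D7).

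**Step 5: conclusion.** Now let $\delta(d)$, $N(d)$ and $\Phi_d$ include the scores from both tails, and put $\Gamma=\sup_d|\Phi_d|$. For $z\in\mathbb R$ and $a\ge0$,
$$\psi(z+a)-\psi(z)=2\int_z^{z+a}|s|\,ds\ge a^2/2.$$
All coordinates of $\delta(d)$ are nonnegative, so
$$T(d^*,d)=\Psi\{N(d)+\delta(d)\}\ge\tfrac12\|\delta(d)\|^2-\Gamma.$$
Antisymmetry gives $\max_dT(d,d^*)\le\Gamma$. By the definition of $\hat d_{\rm ms}$, also $T(d^*,\hat d_{\rm ms})\le\Gamma$. Hence $\|\delta(\hat d_{\rm ms})\|^2\le4\Gamma$.

With probability at least $1-\alpha/2$, (D1) and its reflected version both hold. Given such a reference sample, (D7) and Markov's inequality show that $\Gamma\le C(v+\sqrt{vK})$ with probability at least $1-\alpha/2$. Apply (D3) to both halves of the unit interval. Since $m>n/4$ and $K\le\log_2n$, with probability at least $1-\alpha$,
$$R(\hat d_{\rm ms})\le C_\alpha\sigma\Big(\frac{v+\sqrt{v\log n}}n\Big)^{1/2}.\qquad∎$$
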